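# The Update Schedule Determines the Query Complexity of Block Gradient Descent Ascent on Nonconvex Lagrangians

Claude

*Autonomous unpublished manuscript*

## Abstract

Block gradient descent ascent (GDA) treats black-box constraints with $b+1$ queries per step, where $b$ is the block size. In dimension $d$, its known query bound for an $\epsilon$-stationary point is $O(d/\epsilon^6)$, and a smoothed variant achieves $O(d/\epsilon^4)$. We determine the worst-case complexity of the unsmoothed method over all constant step sizes. We assume Lipschitz functions with Lipschitz gradients, multipliers in a bounded box, and small difference radii. Accuracy is the root mean square of the Moreau envelope gradient over the iterates. Up to a factor $\log^2(2d/b)$, the complexity is $d/\epsilon^4$ for random blocks, $d/\epsilon^{7/2}+b/\epsilon^4$ for cyclic blocks, and $d/\epsilon^3$ for cyclic blocks with one multiplier update per sweep. The lower bounds use at most two affine constraints. The third schedule is a block form of the Arrow–Hurwicz method. With exact gradients, that classical method needs $O(\epsilon^{-3})$ evaluations for any compact convex multiplier set. When the set is a ball, we show that no zero-respecting first-order method has a better worst-case rate.

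## 1 Introduction

Power dispatch, simulation-based design and constrained learning lead to problems
$$\min_{x\in\mathbb R^d}h(x)\quad\text{s.t.}\quad c_j(x)\le0,\quad j=1,\dots,m,\tag{1}$$
in which a query at $x$ returns only $h(x)$ and $c(x)=(c_1(x),\dots,c_m(x))$. None of the functions need be convex. A common approach confines the multipliers to a box $\mathcal Y$ and applies GDA to
$$\min_x\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=h(x)+y^{\mathsf T}c(x).\tag{2}$$

Jin, Zhou, Tang, Song and Gao [1] made each step cheap by estimating only $b$ randomly chosen partial derivatives. Their method ZOB-GDA has the query bound $O(d/\epsilon^6)$. Its smoothed version ZOB-SGDA has the bound $O(d/\epsilon^4)$.

Their experiments show two things that these bounds miss. The unsmoothed method does about as well as the smoothed one, and the block size changes the query count considerably. They ask for bounds that display the role of $b$. This leads to our question:

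*How fast is block GDA without any smoothing, and how does the answer depend on the size and order of the blocks?*

### 1.1 Main Contributions

Table 1 gives the answer under the assumptions of Section 2.

**Table 1.** Query complexities. In the last three rows the upper and lower bounds agree up to $\log^2(2d/b)$. The lower bounds cover all constant step sizes, for the criterion (3) and small radii.

| Algorithm | Blocks | Multiplier update | Overall queries |
|---|---|---|---|
| ZOB-GDA, as analyzed in [1] | random | every step | $O(d/\epsilon^6)$ |
| ZOB-SGDA [1] | random | every step | $O(d/\epsilon^4)$ |
| ZOB-GDA (Theorems 1, 3) | random | every step | $\Theta(d/\epsilon^4)$ |
| ZOB-GDA (Theorems 2, 3) | cyclic | every step | $\tilde\Theta(d/\epsilon^{7/2}+b/\epsilon^4)$ |
| ZOB-AH (Theorems 4, 5) | cyclic | once per sweep | $\tilde\Theta(d/\epsilon^3)$ |

**Sharp Dependence on Block Size and Order.** With random blocks, $b$ has no effect on the worst-case order of the query count. With cyclic blocks, small blocks gain a factor $\epsilon^{-1/2}$ up to logarithms. Updating the multipliers less often gains another such factor. All three schedules use $b+1$ queries per step, store $O(d+m)$ numbers, and solve no subproblem.

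**Optimality of the Arrow–Hurwicz Method.** For $b=d$ and exact gradients, ZOB-AH is plain alternating GDA. We prove the bound $O(\epsilon^{-3})$ for nonlinear nonconvex constraints and any compact convex $\mathcal Y$. The best earlier bound we know for this method is $O(\epsilon^{-6})$ [4]. For a ball $\mathcal Y$ we prove a matching lower bound against all zero-respecting first-order methods.

### 1.2 Related Work

**Nonconvex–Concave GDA.** Lin, Jin and Jordan [2] proved $O(\epsilon^{-6})$ for two-timescale GDA, and Boţ and Böhm [4] did so for alternating GDA. The lower bounds of that order in [3] concern the step sizes prescribed by the earlier analysis. We use larger ones. Smoothed GDA [5] has complexity $\epsilon^{-4}$ for Moreau stationarity [6]. The optimal exponent for the full nonconvex–concave class is $3$ [7, 8], and a purpose-built single-loop method attains it [9].

**Alternating Updates.** The Arrow–Hurwicz method dates from 1958 [10]. On unconstrained bilinear games it conserves an energy [11]. Projections add a residual of unfavorable sign. Nan et al. [12] control this residual for games with an interior equilibrium, and locally for general matrix games. Lemma 3 below controls its dual version globally for nonconvex Lagrangians.

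**Zeroth-Order and Block Methods.** In smooth convex minimization, cyclic order can be much slower than random order [13]. Here the ranking is reversed. Methods that store the Jacobian and solve a convex subproblem at each step need $O(\epsilon^{-2})$ Jacobians for (2) [14], hence $O(d/\epsilon^2)$ queries with fine differences. We do not improve that count. Our subject is the Jacobian-free iteration.

**Borrowed Ideas.** The averaged sequence in Lemma 2 is the smoothing sequence of [5], used here only in the analysis. We combine it with discounted regret, as in [15], and the envelope argument of [16]. Lemma 1 is a Rademacher–Menshov argument. Lemma 3 is in the spirit of Zames–Falb multipliers [17] and Bernstein's inequality. Appendix E lengthens the chain of [18], as [7, 8] do for general nonconvex–concave problems.

## 2 Preliminaries

Norms are Euclidean or operator norms, $J$ is the Jacobian of $c$, and $\mathcal P$ is the projection onto $\mathcal Y$. The notation $\lesssim$, $O(\cdot)$ and $C$ refers to absolute constants. We assume that $b$ divides $d$, and write
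$$N=d/b,\qquad \lambda=\log_2(2N),\qquad B=N\beta,$$
where $\beta$ is the dual step size. The coordinates are split into consecutive blocks $\mathcal B_0,\dots,\mathcal B_{N-1}$ of size $b$, with coordinate projectors $P_i$. A *sweep* consists of $N$ steps.

### 2.1 Assumptions and Stationarity Measure

**Assumption 1.** $\mathcal Y=\prod_j[0,\bar y_j]$ lies in the unit ball, and $\Delta=\Phi(x_0)-\inf\Phi$ is finite.

**Assumption 2.** For all $x$ and $y\in\mathcal Y$, we have $\|\nabla_xf(x,y)\|\le1$ and $\|J(x)\|\le1$. The maps $\nabla_xf(\cdot,y)$ and $J$ are $1$-Lipschitz. Also $\|c(x_0)\|\le1$.

The unit constants are a normalization. Any finite constants reduce to them by rescaling $f$ and $y$, and the algorithms commute with this rescaling. Unlike the analysis of ZOB-GDA in [1], we allow $c$ to be unbounded.

The function $\Phi$ is $1$-Lipschitz and $1$-weakly convex. Its Moreau envelope is
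$$M(z)=\min_u\{\Phi(u)+\|u-z\|^2\}.$$
If $\hat z$ is the minimizer, then $\nabla M(z)=2(z-\hat z)\in\partial\Phi(\hat z)$. Moreover $\|\nabla M\|\le1$, and $\nabla M$ is $C$-Lipschitz [16].

**Definition 1.** A run of $K$ steps is *$\epsilon$-stationary* if
$$\mathcal S_K:=\frac1K\sum_{k<K}\mathbb E\|\nabla M(x_k)\|^2\le\epsilon^2.\tag{3}$$

This is the guarantee for a uniformly drawn iterate. It is the quantity bounded in the proof of [1, Theorem 1].

### 2.2 Zeroth-Order Gradient Estimation

For a set $\mathcal I$ of $b$ coordinates, the estimator of [1] is
$$G^{\mathcal I}(x,y)=\sum_{i\in\mathcal I}\frac{f(x+re_i,y)-f(x,y)}{r}\,e_i .$$
It costs $b+1$ queries, and each entry has error at most $r/2$. All upper bounds assume $r\le\alpha/\sqrt d$, where $\alpha$ is the primal step size. Any $d$ entries then have joint error at most $\alpha$. The upper bounds also hold for exact partial derivatives.

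## 3 Zeroth-Order Block Gradient Descent Ascent

### 3.1 Algorithm Design

**Algorithm 1 (ZOB-GDA).** Start from $(x_0,y_0)\in\mathbb R^d\times\mathcal Y$. For $k=0,\dots,K-1$, choose $\mathcal I_k$ and set
$$x_{k+1}=x_k-\alpha G^{\mathcal I_k}(x_k,y_k),\qquad y_{k+1}=\mathcal P[y_k+\beta c(x_k)].$$

In *random order*, the sets $\mathcal I_k$ are independent uniform $b$-subsets. This is exactly the method of [1]. In *cyclic order*, $\mathcal I_k=\mathcal B_{k\bmod N}$.

### 3.2 Convergence Results of ZOB-GDA

**Theorem 1.** Under Assumptions 1–2, random order satisfies, for all $\alpha,\beta>0$,
$$\mathcal S_K\lesssim\frac{(\Delta+1)N}{\alpha K}+\frac\alpha B+\alpha(1+\beta).$$

**Theorem 2.** Under Assumptions 1–2, cyclic order with $K=NT$ satisfies, for all $\alpha,\beta>0$,
$$\mathcal S_K\lesssim\frac{\Delta+1}{\alpha T}+\frac\alpha B+\frac{\lambda\alpha B}{N^2}+\lambda^4\alpha^2(1+B)^2 .$$

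The proofs are in Appendices A and B.

**Corollary 1.** Under Assumptions 1–2, for $0<\epsilon\le1$, Algorithm 1 attains (3) with $O((\Delta+1)d/\epsilon^4)$ queries in random order. In cyclic order it attains (3) with
$$O\big((\Delta+1)\lambda^2(d/\epsilon^{7/2}+b/\epsilon^4)\big)$$
queries.

*Proof.* Let $\delta=\epsilon/C$. In random order take $\alpha=\delta^2$ and $\beta=1$. In cyclic order take $\alpha=\lambda^{-2}\min\{\delta^{3/2},N\delta^2\}$ and $B=\alpha/\delta^2$. In both cases run $\lceil(\Delta+1)/(\alpha\delta^2)\rceil$ sweeps. Each sweep costs at most $2d$ queries. ∎

No other constant step sizes improve these exponents.

**Theorem 3.** There is an absolute $\epsilon_0>0$ with the following property. Let $d\ge2$ and $\epsilon\le\epsilon_0$, and fix $\alpha,\beta>0$ and $K$. Suppose that Algorithm 1, with exact partial derivatives, satisfies (3) for every problem and starting pair that obey Assumptions 1–2 and have $\Delta\le1$ and at most two affine constraints. Then
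$$(b+1)K\gtrsim\begin{cases}d/\epsilon^4&\text{in random order},\\ d/\epsilon^{7/2}+b/\epsilon^4&\text{in cyclic order}.\end{cases}$$

The proof is in Appendix D. By continuity, a problem that violates (3) with exact derivatives also violates it for all sufficiently small radii.

## 4 Zeroth-Order Block Arrow–Hurwicz

### 4.1 Algorithm Design

We now hold the multipliers fixed during each sweep.

**Algorithm 2 (ZOB-AH).** Start from $(x_0,y_0)\in\mathbb R^d\times\mathcal Y$. For $k=0,\dots,K-1$, set
$$x_{k+1}=x_k-\alpha G^{\mathcal B_{k\bmod N}}(x_k,y_k),\qquad 
y_{k+1}=\begin{cases}\mathcal P[y_k+Bc(x_{k+1})]&\text{if }N\mid k+1,\\ y_k&\text{otherwise.}\end{cases}$$

The value $c(x_{k+1})$ comes from the base query of the next step.

### 4.2 Convergence Analysis of ZOB-AH

**Theorem 4.** There is an absolute $\omega_0>0$ with the following property. Let Assumptions 1–2 hold, except that $\mathcal Y$ may be any compact convex subset of the unit ball. If $\alpha B\le\omega_0$ and $K=NT$, then Algorithm 2 satisfies
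$$\mathcal S_K\lesssim\frac{\Delta+1}{\alpha T}+\frac\alpha B+\lambda^2\alpha^2 .$$

The proof is in Appendix C. Taking $\alpha=\epsilon/(C\lambda)$ and $B=\omega_0/\alpha$ gives the following.

**Corollary 2.** In the setting of Theorem 4, for $0<\epsilon\le1$, Algorithm 2 attains (3) with $O((\Delta+1)\lambda d/\epsilon^3)$ queries. The Arrow–Hurwicz iteration
$$x_{t+1}=x_t-\alpha\nabla_xf(x_t,y_t),\qquad y_{t+1}=\mathcal P[y_t+Bc(x_{t+1})]$$
attains (3) in $O((\Delta+1)\epsilon^{-3})$ iterations.

A first-order method receives $f,\nabla_xf,\nabla_yf$ at each query $(x,y)$. It is *zero-respecting* if it starts at the origin and uses only coordinates in which some earlier gradient was nonzero. When $\mathcal Y$ is the unit ball, the Arrow–Hurwicz iteration started at the origin is such a method.

**Theorem 5.** Let $\epsilon\le\epsilon_0$.

(a) The hypothesis of Theorem 3, applied to Algorithm 2, implies $(b+1)K\gtrsim d/\epsilon^3$.

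(b) There is a problem, of dimension $O(\epsilon^{-3})$, with $\mathcal Y$ the unit ball, $\Delta\le1$ and Assumption 2 satisfied, on which every zero-respecting first-order method needs $\Omega(\epsilon^{-3})$ calls to produce $x$ with $\|\nabla M(x)\|\le\epsilon$.

The proofs are in Appendices D and E.

## 5 Discussions

The three exponents have a common source. The multipliers may oscillate forever with amplitude of order one. The primal variables then oscillate with amplitude $\sqrt{\alpha/B}$, which must be $O(\epsilon)$. Each schedule adds one further restriction.

- Random order turns the oscillation into sampling noise, which forces $\alpha\lesssim\epsilon^2$.
- In cyclic order, different blocks see a multiplier at different phases of a sweep. The projection turns this difference into a steady false force of size $\alpha B$. Hence $\alpha B\lesssim\epsilon$ and $\alpha\lesssim\epsilon^{3/2}$.
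- With one update per sweep, all blocks see the same multiplier. Only the stability condition $\alpha B\lesssim1$ remains, so $\alpha$ can be of order $\epsilon$.

Stationarity for (2) relates to (1) as follows. If $\|\nabla M(x)\|\le\epsilon$, there are $\hat x$ within $\epsilon/2$ of $x$ and a maximizer $\hat y$ of $f(\hat x,\cdot)$ with $\|\nabla_xf(\hat x,\hat y)\|\le\epsilon$. If $\hat y<\bar y$ componentwise, then $\hat x$ is feasible and complementarity holds exactly. As in [1], this last condition is an additional hypothesis.

Theorems 3 and 5(a) concern constant step sizes and the criterion (3). They do not exclude gains from variable steps, large radii or other output rules. All results assume noiseless function values.

## 6 Conclusion

Under Assumptions 1–2 and the criterion (3), we have determined the constant-step query complexity of three block GDA schedules up to logarithms. None uses smoothing, and two improve on the bound for ZOB-SGDA. The Arrow–Hurwicz schedule attains the exponent $3$. The complexity of random reshuffling, and of noisy evaluations, is not settled here.

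# Appendices

Auxiliary symbols are local to each appendix.

## A Proof of Theorem 1

### A.1 Supporting Lemmas

For a finite sequence of vectors, let $\operatorname{tv}$ denote the vector of total variations of its coordinates.

**Lemma 1.** If $F$ is a $1$-Lipschitz map into $\mathbb R^d$, then
$$\Big\|\sum_{i<N}P_i\big(F(\xi^i)-F(\xi^0)\big)\Big\|\le\lambda\|\operatorname{tv}(\xi)\|.$$

*Proof.* Let $i(l)=2^l\lfloor i/2^l\rfloor$. Then $F(\xi^i)-F(\xi^0)$ is the sum of $F(\xi^{i(l)})-F(\xi^{i(l+1)})$ over at most $\lambda$ levels $l$. At a fixed level, the distinct nontrivial intervals $[i(l+1),i(l)]$ are disjoint, and blocks that share an interval see the same vector. So the squared norm of that level's contribution is at most the sum of the squared increments of $\xi$ over disjoint intervals. This is at most $\|\operatorname{tv}(\xi)\|^2$. ∎

**Lemma 2.** Let $a,\eta>0$, and let $\mathcal Y$ be compact, convex and contained in the unit ball. Let $u_t\in\mathbb R^d$ and $y_t\in\mathcal Y$ be adapted to a filtration $(\mathcal F_t)$, with $u_0$ fixed and
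$$u_{t+1}=u_t-a\big(\nabla_xf(u_t,y_t)+e_t+\xi_t\big),\qquad0\le t<T.\tag{4}$$
Here $e_t$ is $\mathcal F_t$-measurable, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Suppose that $v_t\in\mathcal Y$ and $\rho_t\ge0$ satisfy, for $1\le t<T$ and all $v\in\mathcal Y$,
$$\langle c(u_t),v-v_t\rangle\le\frac{\|y_{t-1}-v\|^2-\|y_t-v\|^2}{2\eta}+\rho_t.\tag{5}$$
Then $\sum_{t<T}\mathbb E\|\nabla M(u_t)\|^2\lesssim\Gamma$, where
$$\Gamma=\frac{\Phi(u_0)-\inf\Phi+1}{a}+T\Big(\frac a\eta+a^2+a\sigma^2\Big)+\mathbb E\sum_{t=0}^{T-1}\|e_t\|^2+\mathbb E\sum_{t=1}^{T-1}\Big(\rho_t+\Big\|v_t-\frac{y_{t-1}+y_t}2\Big\|^2\Big).$$

*Proof.* Since $\|\nabla M\|\le1$, we may assume $a\le1/8$ and $aT\ge1$. Put $\gamma=4a$, $z_0=u_0$ and
$$w_t=u_t-z_t,\qquad z_{t+1}=z_t+\gamma w_t,\qquad s_t=u_{t+1}-u_t=w_{t+1}-(1-\gamma)w_t.$$
Unlabelled sums run over $1\le t<T$. Write $W=\mathbb E\sum\|w_t\|^2$, $F_t=f(u_t,v_t)$ and $G_t=\nabla_xf(u_t,v_t)$. From (4) and $w_t=\sum_{j<t}(1-\gamma)^{t-1-j}s_j$,
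$$\mathbb E\sum_{t=0}^{T-1}\|s_t\|^2\lesssim\Gamma,\qquad \mathbb E\|s_t\|^2\lesssim a\Gamma,\qquad\mathbb E\|w_t\|^2\lesssim a\Gamma .$$
As $a\Gamma\ge1$, also $\mathbb E\|w_t\|\lesssim a\Gamma$. Since $\nabla_xf$ is affine in $y$, averaging (4) at $t-1$ and $t$ gives
$$-G_t=\frac{s_{t-1}+s_t}{2a}+\frac{\xi_{t-1}+\xi_t}2+\bar e_t,\qquad\mathbb E\sum\|\bar e_t\|^2\lesssim\Gamma.\tag{6}$$

**Step 1: The dual estimate.** Let
$$\Psi_t=\max_{v\in\mathcal Y}\Big\{f(z_t,v)+\frac\gamma{2\eta}\|y_{t-1}-v\|^2\Big\}\ge\Phi(z_t).$$
Weak convexity gives $f(z_{t+1},v)\le(1-\gamma)f(z_t,v)+\gamma f(u_t,v)+\frac\gamma2\|w_t\|^2$. Together with (5) and $\|y_{t-1}-v\|\le2$, this yields
$$\Psi_{t+1}\le(1-\gamma)\Psi_t+\gamma\big(F_t+\rho_t+\tfrac12\|w_t\|^2+2\gamma/\eta\big).$$
Summing, with $z_1=u_0$ and $1/\eta\le aT/\eta$, we get
$$\mathbb E\sum(\Phi(z_t)-F_t)\le\tfrac12W+C\Gamma.\tag{7}$$

**Step 2: The iterates stay near their average.** Since $w_0=0$,
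$$\sum\langle s_{t-1}+s_t,w_t\rangle=\gamma\sum\|w_t\|^2+\gamma\sum\langle w_t,w_{t-1}\rangle+\langle w_T,w_{T-1}\rangle .$$
Also $\langle w_t,w_{t-1}\rangle=(1-\gamma)\|w_{t-1}\|^2+\langle s_{t-1},w_{t-1}\rangle\ge-\frac12\|s_{t-1}\|^2$. The noise satisfies $\mathbb E\langle\xi_t,w_t\rangle=0$ and $\mathbb E\langle\xi_{t-1},w_t\rangle\ge-a\sigma^2$. So (6) and Young's inequality give
$$-\mathbb E\sum\langle G_t,w_t\rangle\ge\tfrac32W-C\Gamma.\tag{8}$$
On the other hand,
$$\Phi(z_t)\ge f(z_t,v_t)\ge F_t-\langle G_t,w_t\rangle-\tfrac12\|w_t\|^2.$$
Combining this with (7) and (8) gives $W\lesssim\Gamma$.

**Step 3: The average is nearly stationary.** Let $q_t=\nabla M(z_t)$ and $\hat z_t=z_t-q_t/2$. We have $\Phi(z_t)\ge f(\hat z_t,v_t)+\frac14\|q_t\|^2$. Expanding $f(\cdot,v_t)$ at $u_t$ gives
$$\Phi(z_t)-F_t\ge\tfrac1{16}\|q_t\|^2-\tfrac32\|w_t\|^2-\langle G_t,w_t\rangle-\tfrac12\langle G_t,q_t\rangle .\tag{9}$$
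For $j\in\{t-1,t\}$, write $s_j=(z_{j+1}-z_j)+(w_{j+1}-w_j)$. Smoothness of $M$ gives
$$\langle z_{j+1}-z_j,q_t\rangle\ge M(z_{j+1})-M(z_j)-C\gamma^2\|w_j\|^2 .$$
Sum the terms $\langle w_{j+1}-w_j,q_t\rangle$ by parts, using $\|q_t\|\le1$ and $\|q_{t+1}-q_t\|\lesssim\gamma\|w_t\|$. This gives
$$\mathbb E\sum\langle s_{t-1}+s_t,q_t\rangle\ge-Ca\Gamma.$$
The vector $q_t$ is $\mathcal F_{t-1}$-measurable, so both noise terms in (6) are orthogonal to it in expectation. Now (6)–(9) give $\mathbb E\sum\|q_t\|^2\lesssim\Gamma$. Finally, $\|\nabla M(u_t)\|\le\|q_t\|+C\|w_t\|$. ∎

We also record two elementary facts. If $y^+=\mathcal P[y+\beta g]$ with $y\in\mathcal Y$, then for all $v\in\mathcal Y$,
$$\langle g,v-y^+\rangle\le\frac{\|y-v\|^2-\|y^+-v\|^2}{2\beta},\qquad\|y^+-y\|^2\le\beta\langle g,y^+-y\rangle.\tag{10}$$
For any sequences starting at $(x_0,y_0)$, with $y_k\in\mathcal Y$, summation by parts gives
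$$\sum_{k<K}\langle c(x_k),y_{k+1}-y_k\rangle\le2+2\sum_{k<K}\|x_{k+1}-x_k\|.\tag{11}$$

### A.2 Formal Proof of Theorem 1

We may assume $\alpha\le1$ and $\alpha K\ge N$. Apply Lemma 2 to the steps themselves, with $u_k=x_k$, $v_k=y_k$, $a=\alpha/N$ and $\eta=\beta$.

Let $\hat g_k$ be the full difference estimate of $\nabla_xf(x_k,y_k)$. Then (4) holds with $\xi_k=NG^{\mathcal I_k}-\hat g_k$, $\|e_k\|\le\alpha$ and $\sigma^2=4N$. Since $\|x_k-x_{k-1}\|\le2\alpha$, (10) gives (5) with $\rho_k=4\alpha$. By (10) and (11), $\sum_k\|y_{k+1}-y_k\|^2\lesssim\alpha\beta K$. Dividing the conclusion of Lemma 2 by $K$ proves the theorem. ∎

## B Proof of Theorem 2

Put $\eta=\lambda\alpha(1+B)$. We may assume that $\lambda\eta$ is below a small absolute constant and that $\alpha T\ge1$. Otherwise the bound is trivial. Write
$$X_t=x_{tN},\quad Y_t=y_{tN},\quad S_t=X_{t+1}-X_t,\quad D_t=Y_{t+1}-Y_t,$$
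$$c_t=c(X_t),\quad g_t=\nabla_xf(X_t,Y_t),\quad\pi_t=\mathcal P[Y_t+Bc_t]-Y_t.$$
Within sweep $t$, let $(x^i,y^i)=(x_{tN+i},y_{tN+i})$ for $0\le i\le N$. Each primal coordinate moves once, so $\|\operatorname{tv}(x)\|=\|S_t\|$.

**Step 1: First estimates.** Since $\mathcal Y$ is a box, $\tilde y^i=\mathcal P[Y_t+i\beta c_t]$ is the dual path with the constraint values frozen at $c_t$. In each coordinate, a step adds $\beta(c(x^i)-c_t)$ to $y^i-\tilde y^i$. The projection then moves this difference toward zero without crossing it. Hence
$$\|\operatorname{tv}(y-\tilde y)\|\le2B\|S_t\|,\qquad\|D_t-\pi_t\|\le2B\|S_t\|,\qquad\|\operatorname{tv}(y)\|\le\|D_t\|+4B\|S_t\|.\tag{12}$$
Lemma 1, applied in the joint variable $(x,y)$, gives
$$\|S_t+\alpha g_t\|\lesssim\lambda\alpha\|D_t\|+\eta\|S_t\|+\alpha^2.$$
Since $\eta$ is small and $\|D_t\|\le2$, it follows that
$$\|S_t\|\lesssim\lambda\alpha,\qquad(1+B)\|S_t\|\lesssim\eta,\qquad\|S_t+\alpha g_t\|\lesssim\lambda\alpha(\|D_t\|+\eta).\tag{13}$$
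By (10) and Young's inequality,
$$\frac{\|y^{i+1}-y^i\|^2}{2\beta}\le\langle c_t,y^{i+1}-y^i\rangle+\frac\beta2\|S_t\|^2.$$
Summing over the sweep gives $\|D_t\|^2\le2B\langle c_t,D_t\rangle+B^2\|S_t\|^2$. By (11) and (13),
$$\sum_{t<T}\|D_t\|^2\lesssim\lambda\alpha BT\le\eta T.\tag{14}$$

**Step 2: The dual velocity changes slowly.** The vector $Bc_t-\pi_t$ is normal to $\mathcal Y$ at $Y_t+\pi_t$. Put $\delta_t=\pi_{t+1}-\pi_t$. Monotonicity of normal cones gives
$$\langle B(c_{t+1}-c_t)-\delta_t,\;D_t+\delta_t\rangle\ge0 .$$
By (12) and (13), both $D_t-\pi_t$ and $B(c_{t+1}-c_t)$ are $O(\eta)$. Therefore
$$\|\pi_{t+1}\|^2-\|\pi_t\|^2+\tfrac12\|\delta_t\|^2\le2B\langle c_{t+1}-c_t,D_t\rangle+C\eta^2.$$
Taylor expansion gives $\langle c_{t+1}-c_t,D_t\rangle=\langle S_t,g_{t+1}-g_t\rangle+O(\|S_t\|^2)$. Also $\|g_{t+1}-g_t\|\le\|D_t\|+C\eta$. By (13), the right side above is at most
$$-\alpha B\big(\|g_{t+1}\|^2-\|g_t\|^2\big)+C\eta\|D_t\|^2+C\eta^2 .$$
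Summing and using (14), we obtain
$$\sum_{t<T}\|\delta_t\|^2\lesssim1+\eta^2T.\tag{15}$$

**Step 3: The dual path is almost linear in each sweep.** Let $R^i=y^i-Y_t-\frac iND_t$. We claim that
$$\|\operatorname{tv}(R)\|\lesssim\|\delta_t\|+\eta.\tag{16}$$
Put $\pi'=\mathcal P[Y_t+\pi_t+Bc_t]-Y_t-\pi_t$. Then $\|\pi'-\pi_{t+1}\|\lesssim\eta$. Consider coordinate $j$ of $\tilde y^i-Y_t-\frac iN\pi_t$. It vanishes if the frozen path is never clipped in that coordinate. Otherwise $\pi'_j=0$, and its variation is at most $2|(\pi_t)_j|$. So the variation vector has norm at most $2\|\pi_t-\pi'\|$. With (12), this proves (16).

Next, write
$$\nabla_xf(x^i,y^i)=(1-\tfrac iN)\nabla_xf(x^i,Y_t)+\tfrac iN\nabla_xf(x^i,Y_{t+1})+J(x^i)^{\mathsf T}R^i .$$
Apply Lemma 1 to each of the three maps. The last is $(x,R)\mapsto J(x)^{\mathsf T}R$, which is $C$-Lipschitz for $\|R\|\le2$. With $\Theta=\sum_i\frac iNP_i$, we obtain
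$$S_t=-\alpha\big(g_t+\Theta(g_{t+1}-g_t)+e'_t\big),\qquad\|e'_t\|\lesssim\lambda(\|\delta_t\|+\eta).\tag{17}$$

**Step 4: Apply Lemma 2.** Use primal step $\alpha$, dual step $B$, dual sequence $Y_t$, and
$$u_t=X_t+\alpha\Theta g_t,\qquad v_{t+1}=\frac1N\sum_{i=1}^Ny^i.$$
By (17), $u_{t+1}-u_t=-\alpha(g_t+e'_t)$. So (4) holds with $\xi_t=0$ and $\|e_t\|\le\|e'_t\|+\alpha$. Also
$$\|v_{t+1}-\tfrac12(Y_t+Y_{t+1})\|\le\|D_t\|/N+\|\operatorname{tv}(R)\|.$$

Let $\bar x$ and $\bar c$ be the means of $x^i$ and $c(x^i)$ over $0\le i<N$. Then
$$u_{t+1}-\bar x=\Theta(S_t+\alpha g_{t+1})+S_t/N,\qquad\|\bar c-c(\bar x)\|\le\|S_t\|^2,$$
and
$$\langle c(u_{t+1}),v-v_{t+1}\rangle=\frac1N\sum_{i<N}\langle c(x^i),v-y^{i+1}\rangle+\langle c(u_{t+1})-\bar c,v-v_{t+1}\rangle+\frac1N\sum_{i<N}\langle c(x^i)-c_t,y^{i+1}-v_{t+1}\rangle.$$
The first sum telescopes by (10). By (12) and (13), inequality (5) holds with
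$$\rho_{t+1}=2\alpha/N+C\lambda\alpha(\|D_t\|+\eta).$$
By (14), its mean is $O(\alpha/N+\lambda\alpha\sqrt{\lambda\alpha B}+\eta^2)$. We have
$$2\alpha/N\le\alpha/B+\alpha B/N^2,\qquad\lambda\alpha\sqrt{\lambda\alpha B}\le\alpha/B+\lambda\eta^2.$$
Using (14)–(17) and $\lambda^2\alpha\le1$, we conclude that
$$\frac\Gamma T\lesssim\frac{\Delta+1}{\alpha T}+\frac\alpha B+\frac{\lambda\alpha B}{N^2}+\lambda^2\eta^2.$$
Every iterate of sweep $t$ is within $O(\eta)$ of $u_t$. This proves the theorem. ∎

## C Proof of Theorem 4

We may assume $\lambda\alpha\le1/2$ and $\alpha T\ge1$. Define $X_t,Y_t,S_t$ as in Appendix B. Lemma 1 gives
$$S_t=-\alpha(\nabla_xf(X_t,Y_t)+e_t),\qquad\|S_t\|\le3\alpha,\qquad\|e_t\|\le4\lambda\alpha.\tag{18}$$
For $1\le t\le T$, put $p_t=Y_t-Y_{t-1}$ and $n_t=c(X_t)-p_t/B$. Then $n_t$ is normal to $\mathcal Y$ at $Y_t$. Expanding squares shows that (5) holds with $u_t=X_t$, dual step $B$, and
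$$v_t=\tfrac12(Y_{t-1}+Y_t),\qquad\rho_t=\tfrac12\langle n_t,p_t\rangle\ge0.$$
Every iterate of sweep $t$ is within $3\alpha$ of $X_t$. So the theorem follows from Lemma 2 and the next lemma.

**Lemma 3.** If $\alpha B\le\omega_0$, then
$$I:=\sum_{t=1}^T\langle n_t,p_t\rangle\lesssim E:=1+1/B+\lambda\alpha^2T .$$

*Proof.* Extend $X_t$ and $Y_t$ as constants for $t<0$ and for $t>T$. Then $S$ and $p$ are finitely supported sequences on $\mathbb Z$. Define
$$k_j=\sum_{t=1}^T\langle n_t,p_{t-j}\rangle,\qquad j\in\mathbb Z,$$
so that $k_0=I$.

**Step 1: The sequence $k_j$ is almost even.** Telescoping gives
$$\sum_{t=1}^T\langle c(X_t),p_{t-j}\rangle=f(X_T,Y_{T-j})-f(X_0,Y_{-j})-\sum_{t=0}^{T-1}\big[f(X_{t+1},Y_{t-j})-f(X_t,Y_{t-j})\big].$$
If $0\le t-j<T$, then (18) shows that the bracket equals
$$-\langle S_{t-j},S_t\rangle/\alpha+O((\lambda+|j|)\alpha^2).$$
There are at most $|j|$ other brackets, and each is $O(\alpha)$.

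For the boundary terms, note that $\langle c(X_t),v-Y_t\rangle\le2+4/B$ for $0\le t\le T$ and $v\in\mathcal Y$. For $j>0$, use this at $t=T$ and at $t=\max(T-j,0)$ to get
$$|f(X_T,Y_{T-j})-f(X_T,Y_T)|\le2+4/B+6\alpha|j|.$$
For $j\le0$ the left side is zero. Also $|f(X_0,Y_{-j})-f(X_0,Y_0)|\le2$. Hence, for a number $\kappa$ independent of $j$,
$$k_j=\kappa+\frac1\alpha\sum_t\langle S_t,S_{t-j}\rangle-\frac1B\sum_t\langle p_t,p_{t-j}\rangle+O((1+|j|)E).\tag{19}$$
The main term is even in $j$.

**Step 2: Its symmetric partial sums are small.** By normality, for $j\ge0$,
$$\sum_{i=0}^jk_i=\sum_t\langle n_t,Y_t-Y_{t-j-1}\rangle\ge0,\qquad-\sum_{i=1}^jk_{-i}=\sum_t\langle n_t,Y_t-Y_{t+j}\rangle\ge0.$$
By (19), these two numbers add up to $I+O((1+j)^2E)$. Their difference therefore satisfies
$$\Big|\sum_{|i|\le j}k_i\Big|\le I+C(1+j)^2E.\tag{20}$$

**Step 3: Low frequencies.** Fix a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $0<\theta_0<1$, put $q(\theta)=\chi(\theta/\theta_0)$ on $[-\pi,\pi]$, and write
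$$1-q(\theta)^2=\sum_j\psi_je^{\mathrm ij\theta}.$$
Then $\sum_j\psi_j=1$, and $\psi_j=\theta_0\varphi(\theta_0j)$ for a fixed even Schwartz function $\varphi$. Fix $\theta_0$ so small that
$$\sum_{j\ge0}|\psi_j-\psi_{j+1}|\le\theta_0\|\varphi'\|_{L^1}\le\tfrac12.$$
Abel summation and (20) give $\sum_j\psi_jk_j\le I/2+CE$.

Let $Q$ be the convolution operator with symbol $q$. By (19) and Parseval's identity, with norms taken in $\ell^2(\mathbb Z)$,
$$\frac I2-CE\le k_0-\sum_j\psi_jk_j\le\frac1\alpha\|QS\|^2-\frac1B\|Qp\|^2+CE.\tag{21}$$
The number $\kappa$ cancels because $\sum_j\psi_j=1$.

**Step 4: High frequencies.** On the support of $q$ we have $|1-e^{\mathrm i\theta}|\ge\theta_0/2$. Hence
$$\|QS\|\le(2/\theta_0)\,\|Q(S_t-S_{t-1})_t\|.$$
By (18), $S_t-S_{t-1}=-\alpha J(X_t)^{\mathsf T}p_t+\varepsilon_t$. The error is $O(\lambda\alpha^2)$ for $0<t<T$, is $O(\alpha)$ for $t\in\{0,T\}$, and vanishes otherwise.

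The kernel of $Q$ decays rapidly, and $\|J(X_{t-j})-J(X_t)\|\le3\alpha|j|$. Therefore
$$\|Q(J(X_t)^{\mathsf T}p_t)_t\|\le\|Qp\|+C\alpha\sqrt T.$$
Combining these estimates,
$$\frac1\alpha\|QS\|^2\le\frac{8\alpha}{\theta_0^2}\|Qp\|^2+C(\alpha+\lambda^2\alpha^3T).$$
Take $\omega_0=\theta_0^2/8$. Then (21) gives $I\lesssim E$. ∎

## D Proofs of Theorems 3 and 5(a)

We may use boxes with arbitrary endpoints, since a shift of $y$ is absorbed into $h$. We may also allow the unit bounds in Assumptions 1–2, and the bound on $\Delta$, to be $100$. Rescaling $f$ and $y$ restores them and changes $\alpha,\beta,\epsilon$ by absolute factors. The envelope becomes
$$\Phi_\mu(x)=\min_u\{\Phi(u)+\|u-x\|^2/(2\mu)\}$$
for a small absolute $\mu$. So we assume that
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi_\mu(x_k)\|^2\le\epsilon^2\tag{22}$$
on all such problems, with $\epsilon$ small, and we derive restrictions on the step sizes.

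Put $T=K/N$. Let $\operatorname{clip}_\delta$ be the projection onto $[-\delta,\delta]$, and let $H_\delta$ be its antiderivative with $H_\delta(0)=0$. Until Section D.5, $w_1,w_2$ denote the first two coordinates of $x$.

### D.1 Three Basic Restrictions

First take $c=0$ and $h=H_1(2w_1)/2$, starting at $w_1=1/2$. If $\alpha\ge1$, then $w_1$ stays in $\{1/2,1/2-\alpha\}$, contradicting (22). So $\alpha<1$.

Next take $c=0$ and $h=H_{2\epsilon}(s)$, where $s=d^{-1/2}\sum_i(x)_i$, starting at $s=1/\epsilon$. Each step changes $s$ by at most $2\epsilon\alpha/N$. The envelope gradient has norm $2\epsilon$ while $s\ge1/(2\epsilon)$. Hence
$$\alpha T\ge1/(4\epsilon^2).\tag{23}$$
It remains to bound $\alpha$ from above.

Finally take $h=0$ and $c_\pm=w_1\pm\sigma w_2$, with $y_\pm\in[-1,1]$ and $\sigma=\sqrt{\alpha/2}$. Start at $(w_1,w_2)=(\alpha,\sigma)$ and $y_\pm=1$. Suppose every update of $w_1$ or $w_2$ sees $y_+=y_-\in\{-1,1\}$. Then $w_2$ is fixed and $w_1$ remains an odd multiple of $\alpha$. Both constraints then have the sign of $w_1$ and size at least $\alpha/2$. The supposition therefore holds by induction in these cases:

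- Algorithm 1 with $\alpha\beta\ge4$, because each dual step saturates both multipliers.
- Algorithm 2 with $\alpha B\ge8$, for the same reason.
- Cyclic Algorithm 1 with $\alpha B\ge8$ and $N\ge2$. The first step of a sweep leaves the multipliers unchanged, and the other $N-1$ steps saturate them at the new sign.

Here $\Phi=2\max(|w_1|,\sigma|w_2|)$. Its subgradients have norm at least $\sigma$ wherever $w_2\ne0$. So $\|\nabla\Phi_\mu\|\gtrsim\sigma$ at every iterate, and $\alpha\lesssim\epsilon^2$.

We may thus assume $\alpha\beta<4$ in random order, and $\alpha B<8$ for the two cyclic schedules.

### D.2 Random Order

For $N=1$, random and cyclic order coincide. So let $N\ge2$. We may assume $T\le\epsilon^{-4}$. Put $\nu=1/200$ and $\delta=\sqrt\epsilon$, and take
$$c=\nu s,\qquad y\in[-1,1],\qquad h=\frac1d\sum_{i\le d/2}H_\delta\big(\sqrt d\,((x)_{2i-1}-(x)_{2i})\big),$$
with $x_0=0$ and $y_0=1$.

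**The multiplier keeps oscillating.** Set $p=s\sqrt{B/\alpha}$ and $\theta=\nu\sqrt{\alpha\beta/N}<1/100$. Then
$$p_{k+1}=p_k-\theta(y_k+\xi_k),\qquad y_{k+1}=\operatorname{clip}_1(y_k+\theta p_k).$$
Here $|\xi_k|\le\delta/\nu$. It has conditional mean zero, because the partial derivatives of $h$ sum to zero.

Let $R_k=p_k^2+y_k^2$. A clipped step ends with $R_{k+1}\ge1$. An unclipped step satisfies
$$R_{k+1}\ge(1+\theta^2)R_k-2\theta\xi_k(p_k-\theta y_k),\qquad\sqrt{R_{k+1}}\ge\sqrt{R_k}-\theta|\xi_k|.$$
The martingale $Z_k=\sum_{j<k}2\theta\xi_j(p_j-\theta y_j)\mathbf 1\{R_j<1\}$ has increments $O(\theta\delta)$. Split time into windows of length $\lceil\theta^{-2}\rceil$. There are $O(\epsilon^{-4})$ of them. By the maximal Azuma inequality, with probability at least $1/2$, the oscillation of $Z$ is at most $1/20$ in every window.

On this event, an excursion of $R$ below $1$ starts above $1-C\delta$. After $n$ further steps with $R\ge1/2$, it is at least
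$$1-C\delta+\theta^2n/2-(\theta^2n+2)/20>1/2.$$
Thus $R_k\ge1/2$ for all $k\le K$.

Whenever $|y_k|\le1/4$, we then have $|p_k|\ge0.66$, and always $|p_{k+1}-p_k|\le2\theta$. So a run of steps with $|y_k|\le1/4$ lasts at most $1/\theta$ steps. It ends on the side toward which $p$ points. The following run with $|y_k|>1/4$ lasts at least $0.3/\theta$ steps, since $p$ must change sign first. The initial run is at least as long. Hence $|y_k|>1/4$ for at least $K/5$ steps on this event.

**The oscillation produces noise.** Put $U=\sqrt d(w_1-w_2)$, and let $\chi_1,\chi_2$ indicate whether $w_1,w_2$ are sampled. Then
$$U_{k+1}=U_k-\alpha\big[(\chi_1-\chi_2)\nu y_k+(\chi_1+\chi_2)H_\delta'(U_k)\big].$$
The function $\Phi=\nu|s|+h$ separates along orthogonal directions, and all coordinate pairs have the same law. So (22) gives
$$\sum_k\mathbb E H'_\delta(U_k)^2\lesssim\epsilon^2K.$$
In particular, the expected number of steps with $|U_k|>\delta/2$ is $O(\epsilon K)$. Thus $\Omega(K)$ steps, in expectation, have both $|y_k|>1/4$ and $|U_k|\le\delta/2$.

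At such a step, $\chi_1\ne\chi_2$ with probability at least $1/N$. Then $U$ jumps by $\Omega(\alpha)$, and $H_\delta(U_{k+1})$ exceeds its tangent approximation at $U_k$ by $\Omega(\alpha\min(\alpha,\delta))$. At every step the conditional drift of $U$ is $-2\alpha H'_\delta(U_k)/N$. Convexity therefore gives
$$\alpha\min(\alpha,\delta)\,T\lesssim\mathbb EH_\delta(U_K)+\alpha\epsilon^2T.$$
The drift points toward zero, so $\mathbb EU_K^2\lesssim\alpha^2T$ and $\mathbb EH_\delta(U_K)\lesssim\delta\alpha\sqrt T$. With (23),
$$\min(\alpha,\delta)\lesssim\delta\epsilon\sqrt\alpha+\epsilon^2 .$$
For small $\epsilon$, this forces $\alpha\lesssim\epsilon^2$. Then (23) gives $T\gtrsim\epsilon^{-4}$, as required.

### D.3 An Oscillator Lemma

**Lemma 4.** For every $\delta>0$ there is $\iota>0$ with the following property. Let $0<\theta\le\iota$, $\zeta_t=(p_t,q_t)\in\mathbb R\times[-1,1]$ and $z_t\ge0$, with $\zeta_0=(0,1)$ and $z_0=0$. Suppose that, whenever $\|\zeta_0\|,\dots,\|\zeta_t\|\le2$:

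(i) $\zeta_{t+1}$ is within $\iota\theta$ of the projection of $(p_t-\theta q_t,\,q_t+\theta p_t)$ onto a strip $\{|q|\le w\}$ with $w\ge1-z_t$;

(ii) $z_{t+1}\le z_t+\iota\theta$ and $\|\zeta_{t+1}\|\ge1+z_{t+1}-\iota$.

Then $z_t\le\delta$ for all $t$. Moreover, there are times $0=t_0<t_1<\cdots$ with $|\theta(t_{l+1}-t_l)-\pi|\le\delta$ and
$$\big\|\zeta_t-(-1)^l\big(-\sin\theta(t-t_l),\,\cos\theta(t-t_l)\big)\big\|\le\delta\qquad(t_l\le t\le t_{l+1}).$$

*Proof.* Suppose that $|p_{t_l}|\le2\theta$ and that $q_{t_l}$ has sign $(-1)^l$. By (ii), $z_{t_l}=O(\iota)$ and $\zeta_{t_l}=(0,(-1)^l)+O(\iota)$. For the next $4/\theta$ steps, $z_t\le C\iota$.

Compare $\zeta_t$ with rotation by $\theta$ per step on the circle of radius $1-C\iota$, which lies in every strip. By nonexpansiveness, the distance $\varepsilon_t$ between them satisfies
$$\varepsilon_{t+1}\le(1+\theta^2)\varepsilon_t+\theta^2+\iota\theta.$$
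So it stays $O(\iota)$. Consequently $p_t$ changes sign at a time with $\theta(t-t_l)=\pi+O(\iota)$. Since $|p_{t+1}-p_t|\le2\theta$, this time serves as $t_{l+1}$. ∎

We call $[t_l,t_{l+1}]$ a *half-turn*, and $[t_{2l},t_{2l+2}]$ a *turn*.

In the two remaining examples, $t$ counts sweeps and $\theta=\nu\sqrt{2\alpha B}\le4\nu$, where $\nu$ is a small absolute constant. We write $o(1)$ for a quantity that can be made as small as needed by the choice of constants and of $\epsilon_0$. Hypothesis (i) will hold with error $O(\theta^2)$, by comparison with the path whose constraint values are frozen during the sweep.

Without clipping or forcing, a sweep will multiply $\zeta$ by a matrix
$$A_0=I+\theta\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\theta^2).$$
The matrix $(A_0-I)/\theta$ is close to a rotation generator, whose eigenvalues are simple and non-real. So a matrix close to $I$ conjugates $A_0$ to a multiple of a rotation. This gives a norm with
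$$|\zeta|_*=(1+o(1))\|\zeta\|,\qquad|A_0\zeta|_*=\sqrt{\det A_0}\;|\zeta|_*.\tag{24}$$

### D.4 Amplitude and Lag

Take $c_\pm=\nu w_1\pm\sigma w_2$, with $y_\pm\in[-1,1]$, and $h=H_1(w_2-4\sigma)$. Start at $(w_1,w_2)=(0,4\sigma)$ and $y_\pm=1$. We use $\sigma=0$ for both cyclic schedules. For Algorithm 1 we also use $\sigma^2=\nu^2\alpha/(32N)$. Put
$$p=w_1\sqrt{B/(2\alpha)},\qquad q=\tfrac12(y_++y_-),\qquad z=\tfrac12(y_+-y_-).$$
The update of $w_2$ is $w_2\leftarrow(1-\alpha)w_2+\alpha\sigma(4-2z)$. By induction, $z\ge0$ and $w_2\in[2\sigma,4\sigma]$. Apart from clipping, $z$ grows by at most $4B\sigma^2$ per sweep. Clipping never shrinks $|q|$ below $1-z$, so (i) holds.

For Algorithm 2, $\det A_0=1$. For Algorithm 1, $\det A_0=1+\theta^2/N$.

To check (ii), consider $Z_t=|\zeta_t|_*-2z_t$. Suppose some step of sweep $t$ clips both multipliers at the same endpoint. Then $Z_{t+1}\ge1-o(1)$. Otherwise, a clip that changes $q$ by $\chi$ lowers $z$ by at least $|\chi|$, and changes $|\zeta_{t+1}|_*$ by at most $2|\chi|$. By (24),
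$$Z_{t+1}\ge Z_t+(\sqrt{\det A_0}-1)|\zeta_t|_*-8B\sigma^2\ge Z_t$$
whenever $|\zeta_t|_*\ge1/2$. So $Z_t\ge1-o(1)$ throughout, and Lemma 4 applies.

**The case $\sigma=0$.** Here $\|\nabla\Phi_\mu\|\gtrsim\min(|w_1|,\nu)$. If $\theta T<10$, then $q_t\ge1/2$ for $t\le T/20$. By (23), $|w_1|\ge\alpha\nu t\ge1$ for $T/40\le t\le T/20$, contradicting (22). So $\theta T\ge10$, and $|p|\ge1/2$ on a constant fraction of the steps. Now (22) gives, for both schedules,
$$\alpha/B\lesssim\epsilon^2.\tag{25}$$
Since $\alpha B<8$, we get $\alpha\lesssim\epsilon$. With (23), this proves Theorem 5(a).

**The case $\sigma>0$.** Lemma 4 gives $z\le1/4$ at every step, so $w_2\ge3.5\sigma$ always. Suppose that $g=\nabla\Phi_\mu(x_k)$ has norm below $\sigma/4$. The proximal point then has $\hat w_2\in[3\sigma,5\sigma]$. The first two entries of $g$ are
$$\big(2\nu\hat q,\;2\sigma\hat z+\hat w_2-4\sigma\big),$$
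where the maximizing multipliers satisfy $\hat z=1-|\hat q|$. The first entry gives $|\hat q|\le1/8$. The second is then at least $3\sigma/4$, a contradiction. So (22) gives $\sigma\le4\epsilon$, that is,
$$\alpha\lesssim N\epsilon^2.\tag{26}$$

### D.5 The False Force in Cyclic Order

It remains to prove $\alpha\lesssim\epsilon^{3/2}$ for cyclic Algorithm 1. By (26), we may assume $N\ge100$. Suppose that $\alpha\ge H\epsilon^{3/2}$. Constants are chosen in this order: $H_0$ large, $\nu$ small, $H$ large, $\epsilon_0$ small.

Let $n=\lfloor N/20\rfloor$ and $\tau=n/N$. Choose coordinates $w_1,w_2,w_3,w_4$ in blocks $0,\ n,\ N-1,\ n-1$, respectively. Put
$$s=w_1+w_2,\qquad\kappa=\frac{\epsilon}{H_0\nu\theta^2},\qquad A=\kappa\alpha\nu,$$
so that $\alpha\epsilon=H_0A\theta^2$. The problem is
$$h=-\psi(s)+\epsilon\phi(w_3-w_4),\qquad c_1=\nu s,\qquad c_2=\kappa(w_2-w_1)+w_3+w_4.$$
The multiplier of $c_1$ is $q\in[-1,1]$, and that of $c_2$ is $y\in[-2\epsilon,100\epsilon]$. The function $\psi$ is smooth and bounded, and equals $s^2/2$ on $[-1,1]$. The function $\phi$ is smooth and bounded below, with $\phi'=1$ on $[-1,\infty)$. Both have bounded first and second derivatives. Start at $w_1=w_2=w_3=0$, $w_4=-A$, $q=1$ and $y=0$.

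The function $\Phi$ separates along the direction of $w_3-w_4$. So $\|\nabla\Phi_\mu\|\ge\sqrt2\,\epsilon$ whenever $w_3-w_4\ge-1/2$. We show that this inequality holds forever, contradicting (22). We argue up to the first failure, so $\phi'=1$ below.

By (25),
$$\alpha B\gtrsim H^2\epsilon,\qquad\kappa\lesssim H^{-2},\qquad\alpha\le\theta^2.$$
Also $102\epsilon=204H_0\nu^2BA\le BA/1000$.

**The first constraint oscillates.** Put $p=s\sqrt{B/(2\alpha)}$ and $z_t=0$. While $\|\zeta\|\le2$, we have $s=O(\epsilon)$. The negative curvature of $h$ gives $\det A_0\ge(1+\alpha)^2$. The second constraint perturbs $\zeta$ in one sweep by at most
$$C\kappa\epsilon\sqrt{\alpha B}\lesssim\epsilon^2/\sqrt{\alpha B}\lesssim\epsilon^3/\alpha\le\alpha/H^2.$$
So $|\zeta|_*$ does not decrease in a sweep where $q$ is not clipped, provided $|\zeta|_*\ge1/2$. A sweep where $q$ is clipped ends with $|q|\ge1-o(1)$. Hence Lemma 4 applies.

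**The baseline of the second constraint drifts slowly.** At the start of sweep $t$, define
$$V_t=\kappa(w_2-w_1)+A\tau q_t,\qquad W_t=V_t+w_3+w_4.$$
With superscripts for the steps inside the sweep,
$$V_{t+1}-V_t=A\varepsilon_t+\kappa\alpha(s^n-s^0)-\alpha\kappa^2(y^0+y^n),\qquad\varepsilon_t=\tau(q^N-q^0)-(q^n-q^0).$$
Always $\varepsilon_t=O(\theta)$. It is $O(\theta^2)$ if $q$ is never clipped in the sweep, if $q$ rests at an endpoint throughout, or if $p$ vanishes or changes sign in the sweep. In every other sweep, $q$ arrives at an endpoint.

There are at most two such arrivals per half-turn. Indeed, $p$ moves strictly monotonically while $|q|\ge1/2$. So $q$ can return to an endpoint only after $|q|$ has fallen below $1/2$, and Lemma 4 excludes such a return within one half-turn.

Also $|s^n-s^0|\le2\alpha\nu$. Over a turn of $\ell\approx2\pi/\theta$ sweeps, we therefore have
$$\sum|V_{t+1}-V_t|\le(CA\theta^2+2A\alpha+200\kappa^2\alpha\epsilon)\,\ell\le\alpha\epsilon\ell.\tag{27}$$
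This $C$ does not depend on $H_0$ or $\nu$.

In each sweep, $w_3+w_4$ changes by $-\alpha(y^{n-1}+y^{N-1})$. Since $\alpha\epsilon\ell\le7H_0A\theta=o(A)$, the quantity $W$ varies by $o(A)$ over a turn. Within sweep $t$,
$$c_2(x^i)=\begin{cases}W_t+A(1-\tau)q_t+o(A),&1\le i\le n,\\ W_t-A\tau q_t+o(A),&n<i<N.\end{cases}\tag{28}$$

**The coordinate $w_3$ always sees the lowest multiplier.** We claim that $W\le-A/4$ at the start of every turn. This holds initially. Assume it at the start of some turn.

By (28), $c_2(x^i)\le-A/6$ for $i>n$ throughout the turn. At least $N/2$ such steps precede the update of $w_3$. Since $102\epsilon\le BA/1000$, we get $y^{N-1}=-2\epsilon$ in every sweep of the turn.

If the turn starts with $W\le-A/3$, it ends with $W\le-A/4$. Otherwise, consider the sweeps with $q_t\ge1/2$. By Lemma 4 there are at least $\ell/4$ of them. In each, (28) gives $c_2(x^i)\ge A/10$ for $1\le i\le n$. Since $n-2\ge N/50$, these sweeps have $y^{n-1}=100\epsilon$. By (27), $W$ changes over the turn by at most
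$$\alpha\epsilon\ell\,(1+4-102/4)<0.$$
This proves the claim.

It follows that $w_3$ increases by exactly $\alpha\epsilon$ in each sweep. Since $W_t\le0$ and $V_0\ge0$, inequality (27) gives
$$w_3-w_4=2w_3-W_t+V_t\ge2\alpha\epsilon t-\alpha\epsilon(t+7/\theta)\ge-o(A).$$
Within a sweep, $w_3-w_4$ changes by $O(\alpha\epsilon)$. So it never falls below $-1/2$, which is the desired contradiction.

We have shown that $\alpha\lesssim\min(\epsilon^{3/2},N\epsilon^2)$. By (23),
$$(b+1)K\ge dT\gtrsim d/\epsilon^{7/2}+b/\epsilon^4 .$$
This completes the proof of Theorem 3. ∎

## E Proof of Theorem 5(b)

As in Appendix D, dividing $f$ by an absolute constant lets us use absolute bounds in place of unit bounds, and $\Phi_\mu$ with a small absolute $\mu$ in place of $M$.

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\varphi=\pi/2+\arctan$. Following [18], put
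$$F(v,u)=\Psi(-v)\varphi(-u)-\Psi(v)\varphi(u).$$
This function and its first two derivatives are bounded. Both partial derivatives are nonpositive, and $F$ vanishes for $|v|\le1/2$. Moreover, $\partial_uF\le-1/2$ when $|v|\ge1$ and $|u|\le1$.

Set $\eta=10\epsilon$, $n=\lfloor1/(4\eta)\rfloor$ and $T=\lceil\eta^{-2}\rceil$. For $x\in\mathbb R^{T\times3n}$, define $v_0=1$ and
$$u_t=\frac1{\eta\sqrt n}\sum_{i\le n}x_{t,i},\qquad v_t=\frac1{\eta\sqrt n}\sum_{i>2n}x_{t,i},\qquad h(x)=\eta^2\sum_{t=1}^TF(v_{t-1},u_t).$$
Let $c(x)=Ax=(x_{t,i}-x_{t,i+1})_{t,i}$, and let $\mathcal Y$ be the unit ball. The quantities in Assumption 2, and $\Delta$, are bounded by absolute constants. The matrix $A$ has full row rank, and its smallest singular value is $2\sin(\pi/(6n))\ge1/(3n)$.

Suppose that the last row of $x$ is zero and that $\|\nabla\Phi_\mu(x)\|\le\epsilon$. At the proximal point $\hat x$, some maximizer $y$ satisfies
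$$\|\nabla h(\hat x)+A^{\mathsf T}y\|\le\epsilon.$$
The entries of $\nabla h$ are nonpositive and constant on each third of a row. So the projection of $\nabla h$ onto $\ker A$ has norm at least $\|\nabla h\|/\sqrt3$. Hence $\|\nabla h(\hat x)\|\le\sqrt3\epsilon$, and $\|y\|\le9n\epsilon<1$.

An interior maximizer forces $A\hat x=0$. So $u_t=v_t$ at $\hat x$. Also $|u_T|\le\mu\epsilon/\eta<1$. At the first $t$ with $|u_t|<1$, we have $|v_{t-1}|\ge1$. This gives $\|\nabla h(\hat x)\|\ge\eta/2=5\epsilon$, a contradiction.

A zero-respecting method must therefore reach the last row. Row $t+1$ receives no nonzero gradient until the last third of row $t$ has been reached. That third can first be reached only through the constraints, which extend the support by at most one position per call. So the method needs at least $n(T-1)=\Omega(\epsilon^{-3})$ calls. ∎
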